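# Convergence of Gradient Temporal-Difference Learning with Regularized Corrections from One Energy Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

TD with Regularized Corrections (TDRC) is an off-policy prediction method that is easy to implement, but whose convergence proof takes some effort to check. That proof evaluates a block determinant, solves a quadratic with complex coefficients, simplifies nested radicals, and then applies the Borkar–Meyn theorem. In this paper, we give an explicit quadratic energy for TDRC whose expected rate of change takes two lines to compute. Almost sure convergence follows under the original conditions on the stepsizes and the regularizer. Beyond elementary linear algebra and probability, we use only the fact that a non-negative supermartingale converges.

## 1. Introduction

An agent that learns off-policy evaluates one policy using data produced by another. With function approximation, temporal difference (TD) learning can diverge in this setting (Baird, 1995). Gradient TD methods such as TDC (Sutton et al., 2009) prevent divergence with a correction term, computed from a secondary weight vector. Ghiassian et al. (2020) proposed shrinking this vector toward zero. Their main theorem says that the resulting algorithm, TDRC, still converges to the TD fixed point.

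Their proof extends the one-timescale analysis of TDC by Maei (2011). It uses the ODE method (Borkar & Meyn, 2000) to reduce convergence to locating the eigenvalues of a block matrix. Each eigenvalue solves a complex quadratic, and the sign of its real part is determined by solving that quadratic and deriving three polynomial inequalities. Much of the effort goes into handling the skew-symmetric part of the TD matrix.

More direct arguments exist for related algorithms. The closest work is by Lim and Lee (2023), who use backstepping to build Lyapunov functions for one-timescale variants of TDC and for TDC++, and conclude with LaSalle's principle and the Borkar–Meyn theorem. TDC++ adds a regularization term to both updates. TDRC adds it to only one, which leaves an indefinite cross term in the derivative of the backstepping function. We know of no proof of the TDRC theorem other than the original.

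In this paper we prove the theorem by (1) writing down an energy whose rate of change involves neither the skew-symmetric part nor any cross term, and (2) applying this energy directly to the random iterates. The second step is the classical argument of Robbins and Siegmund (1971), which we give in full. The proof needs no determinants, complex numbers, invariance principle or ODE method.

## 2. Background

We consider a finite Markov Decision Process with discount $\gamma\in[0,1]$ and features $x(s)\in\mathbb R^n$. A behavior policy $b$ covers the target policy $\pi$, meaning that $b(a|s)>0$ whenever $\pi(a|s)>0$. On step $t$ the agent receives a transition $(x_t,R_{t+1},x'_t,\rho_t)$, consisting of the current features, the reward, the next features and the importance sampling ratio $\rho_t=\pi(A_t|S_t)/b(A_t|S_t)$.

With regularization parameter $\beta\ge0$ and stepsize multiplier $\eta\ge0$, TDRC makes the updates

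$$
\begin{aligned}
\delta_t&=R_{t+1}+\gamma w_t^\top x'_t-w_t^\top x_t,\\
h_{t+1}&=h_t+\eta\alpha_t\big[(\rho_t\delta_t-h_t^\top x_t)x_t-\beta h_t\big],\\
w_{t+1}&=w_t+\alpha_t\rho_t\big[\delta_tx_t-\gamma(h_t^\top x_t)x'_t\big],
\end{aligned}\tag{1}
$$

from given initial vectors $h_0,w_0$. Taking expectations under the behavior policy, let

$$
A=\mathbb E[\rho\,x(x-\gamma x')^\top],\qquad C=\mathbb E[xx^\top],\qquad \mathbf b=\mathbb E[\rho Rx].
$$

Coverage gives $\mathbb E[\rho\,xx^\top]=C$, and hence $\gamma\,\mathbb E[\rho\,x'x^\top]=C-A^\top$. The TD fixed point is the solution of $Aw=\mathbf b$.

We split $A=H+K$, where $H=(A+A^\top)/2$ is symmetric and $K=(A-A^\top)/2$ is skew-symmetric. We write $M\succ0$ when a symmetric matrix $M$ is positive definite, and call $A$ positive definite when $H\succ0$.

## 3. An Energy for TD with Regularized Corrections

The idea is to view $h$ as the position of a damped oscillator, with damping and stiffness matrices

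$$
P=\eta C+H,\qquad Q=AA^\top+\beta H.
$$

Let $y=\mathbf b-Aw-Ch$ be the residual of the unregularized regression for $h$. The expected velocity of $h$ is $\eta v$, where $v=y-\beta h$.

It is tempting to measure kinetic energy by $\|v\|^2$. The skew-symmetric matrix $K$, however, acts by rotating $y$, and so it drops out if we use $\|y\|^2$. The remaining cross terms are the derivative of a quadratic in $h$. This leads to the energy

$$
U=\eta\|y\|^2+h^\top(Q+\beta P)h.\tag{2}
$$

Energy functions for matrix second-order systems are classical (see Bernstein & Bhat, 1995), and $\|y\|^2$ alone has been used for the fast timescale of TDC, where $w$ is frozen (Karmakar, 2020). Our contribution is the combination in Eq. 2, which handles both TDRC weight vectors at once.

### 3.1 Characterizing When TDRC Converges

The following result (proof in Appendix A) is Theorem 3.1 of Ghiassian et al. (2020), with one additional alternative, (iii), that contains their two.

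**Theorem 3.1 (Convergence of TDRC).** *Let the stepsizes $\alpha_t\in(0,1]$ satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Suppose that the transitions are i.i.d., the rewards have finite second moment, coverage holds and $C$ is non-singular. If $\eta=0$, take $h_0=0$. Then $A$ is non-singular, and $w_t\to A^{-1}\mathbf b$ and $h_t\to0$ with probability one, under any one of these conditions:*

*(i) $A$ is positive definite;*

*(ii) $\beta<-\lambda_{\max}(H^{-1}AA^\top)$ and $\eta>-\lambda_{\min}(C^{-1}H)$;*

*(iii) $P\succ0$ and $Q\succ0$.*

*The same holds for infinite state and action spaces whenever the update directions in Eq. 1, which are affine in $(h_t,w_t)$, have square-integrable coefficients.*

Condition (iii) matters when $H$ is indefinite. In that case $H^{-1}AA^\top$, which has the same eigenvalues as $A^\top H^{-1}A$, has a non-negative eigenvalue, so (ii) as printed cannot hold. The original proof works from the inequalities written there as $\eta b_c+\lambda_r>0$ and $\beta\lambda_r+b_a>0$. Their left sides are the Rayleigh quotients of $P$ and $Q$, so they say exactly (iii). We therefore cover both the printed conditions and the intended ones. We do not need to assume separately that $A+\beta I$ is non-singular.

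The statement also spells out two conventions that the original leaves implicit. The first is the usual initialization $h_0=0$ in the degenerate case $\eta=0$. The second is square-integrability of the coefficients, which is automatic in the finite setting and which the original proof also uses to bound its noise. Appendix B shows that the conclusion can fail without either one.

## 4. Conclusions and Discussion

In this work, we derived the convergence of TDRC from an explicit energy. The argument also explains the two parameter conditions: the lower bound on $\eta$ makes the damping positive, and the upper bound on $\beta$ makes the stiffness positive. We do not claim that these conditions are necessary. A natural next step is to ask whether a modified energy can weaken the condition on $\eta$ when $\beta>0$, a possibility raised by Ghiassian et al. (2020).

## A. Convergence of TDRC

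### A.1 Reformulating the Conditions and the Update

It suffices to work under (iii). Condition (i) says that $H\succ0$, so $A$ is non-singular and $P,Q\succ0$.

Under (ii), the symmetric matrix $C^{-1/2}PC^{-1/2}$ is similar to $\eta I+C^{-1}H$, whose eigenvalues are positive, so $P\succ0$. Further, $H^{-1}AA^\top$ has no eigenvalue in $[-\beta,0]$. The symmetric matrix $AA^\top+sH=H(H^{-1}AA^\top+sI)$ is therefore non-singular for all $s\in[0,\beta]$. Its smallest eigenvalue is continuous in $s$, non-negative at $s=0$ and never zero, so $Q\succ0$.

Now assume (iii). If $A^\top u=0$ then $u^\top Qu=0$, which forces $u=0$. Thus $A$ is non-singular, and we can define

$$
e=w-A^{-1}\mathbf b,\qquad z=(h,e),\qquad y=-Ae-Ch,\qquad v=y-\beta h.
$$

Because $A$ is non-singular, each of the pairs $(h,y)$ and $(h,v)$ vanishes only when $z=0$.

Write Eq. 1 as $z_{t+1}=z_t+\alpha_td_t$. With the weights held at $z$, the mean of $d_t$ is the linear function $\dot z=(\dot h,\dot e)$ given by

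$$
\dot h=\eta v,\qquad \dot e=-Ae-(C-A^\top)h=y+A^\top h.\tag{3}
$$

For any function $f$ of $z$, we write $\dot f$ for its derivative at $z$ in the direction $\dot z$.

### A.2 Proving that the Energy Decreases

We construct a positive definite quadratic form $V(z)$ for which the quadratic form $\dot V(z)$ is negative definite. By Eq. 3 and $Ay=Ky+H(v+\beta h)$,

$$
\dot y=-Ay-AA^\top h-\eta Cv=-Ky-Pv-Qh.
$$

Since $y^\top Ky=0$ and $y=v+\beta h$, the energy $U=\eta\|y\|^2+h^\top(Q+\beta P)h$ satisfies

$$
\boxed{\begin{aligned}
\dot U&=-2\eta\,(v+\beta h)^\top(Pv+Qh)+2\eta\,v^\top(Q+\beta P)h\\
&=-2\eta\,\big(v^\top Pv+\beta\,h^\top Qh\big).
\end{aligned}}\tag{4}
$$

**Case 1: $\eta>0$ and $\beta>0$.** Take $V=U$. It is positive definite in $(h,y)$, and Eq. 4 is negative definite in $(h,v)$.

**Case 2: $\eta>0$ and $\beta=0$ (TDC).** We add $W=\eta\|h\|^2+\|\eta e-h\|^2$, a backstepping function of the kind used by Lim and Lee (2023). Here $\dot h=\eta y$ and $\eta\dot e-\dot h=\eta A^\top h$, so

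$$
\dot W=-2\eta^2h^\top(Ae+Ch)+2\eta\,h^\top A(\eta e-h)=-2\eta\,h^\top Ph.
$$

Then $V=U+W$ is positive definite, and $\dot V=-2\eta(v^\top Pv+h^\top Ph)$ is negative definite.

**Case 3: $\eta=0$ (TD).** Now $h_t=0$ for all $t$, so we drop $h$ and let $z=e$. For $V=\|e\|^2$ we get $\dot V=-2e^\top He$, which is negative definite because $H=P$.

### A.3 Main Proof

Let $V_t=V(z_t)$, and let $\mathcal F_t$ be generated by the transitions before step $t$. By Section A.2, there is a $c>0$ with $\dot V\le-2cV$.

The direction $d_t$ is affine in $z_t$, with i.i.d. coefficients that are independent of $\mathcal F_t$. These coefficients are square-integrable: in the finite setting the features and ratios are bounded and $\mathbb E[R^2]<\infty$, and otherwise this is assumed. As $V$ is positive definite, there is a constant $L$ with $\mathbb E[V(d_t)\mid\mathcal F_t]\le L(1+V_t)$.

Because $V$ is quadratic, $V_{t+1}=V_t+\alpha_t\nabla V(z_t)^\top d_t+\alpha_t^2V(d_t)$. Therefore

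$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-2c\alpha_tV_t+L\alpha_t^2(1+V_t),
$$

and by induction every $V_t$ is integrable. Choose $T$ such that $L\alpha_t\le c$ for all $t\ge T$. For these $t$, the non-negative variables $X_t=V_t+L\sum_{k\ge t}\alpha_k^2$ satisfy

$$
\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-c\alpha_tV_t.\tag{5}
$$

A non-negative supermartingale converges almost surely to a finite limit. Hence $X_t$ converges, and so does $V_t$.

Taking expectations in Eq. 5 and summing gives $c\,\mathbb E\sum_{t\ge T}\alpha_tV_t\le\mathbb E X_T<\infty$, so $\sum_t\alpha_tV_t<\infty$ almost surely. Since $\sum_t\alpha_t=\infty$, the limit of $V_t$ must be zero. Thus $h_t\to0$ and $w_t\to A^{-1}\mathbf b$ with probability one. $\blacksquare$

## B. Why the Two Conventions Are Needed

These examples play no part in the proof. Both have $n=1$, $\rho=1$, $A>0$ and TD fixed point $0$.

**Initialization when $\eta=0$.** Let $x=x'=1$, $R=0$ and $\gamma=1/2$. Then $w_{t+1}=w_t-\alpha_t(w_t+h_0)/2$, so $w_t\to-h_0$. This is the TD fixed point only if $h_0=0$.

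**Moments when the features are unbounded.** Second moments of the features and rewards alone are not enough. Let $\gamma=0$ and $\alpha_t=(t+1)^{-2/3}$, and choose features with $\mathbb E[x^2]<\infty$ and $\mathbb E|x|^3=\infty$. Let $R_{t+1}=\sigma_tx_t$, with independent fair signs $\sigma_t$. Then

$$
w_{t+1}-w_t=\alpha_tx_t^2(\sigma_t-w_t),
$$

so $w_t\to0$ would force $\alpha_tx_t^2\to0$. However, $\sum_t\Pr(\alpha_tx_t^2>1)=\sum_t\Pr(|x|^3>t+1)=\infty$. By the second Borel–Cantelli lemma, $\alpha_tx_t^2>1$ infinitely often with probability one.
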